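\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{Simultaneous Estimation of the Spectra of $\rho+t\Ob$}
\author{Claude}
\date{Autonomous unpublished manuscript}
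\maketitle

\begin{abstract}
Chen, Wang, Yu, and Zhang showed that the values $\tr(\Ob\rho^k)$, for a known
observable $\Ob$ and an unknown state $\rho$, have commuting estimators. These
values describe how the eigenvalues of $\rho+t\Ob$ begin to move at $t=0$. We ask
how many samples it takes to follow the whole motion. We show that
$\Theta(1/\eps^2)$ samples are sufficient and necessary to estimate all
eigenvalues of $\rho+t\Ob$ to within $\eps$ for one $t$, and
$\Theta(\log(1/\eps)/\eps^2)$ for all real $t$ at once. We also give the tight
bound for every finite number of values of $t$. The upper bounds depend neither on
the dimension nor on the norm of $\Ob$. They extend to linear combinations of two
unknown states. In particular, estimating the operator norm distance between two
mixed states has sample complexity $\Theta(1/\eps^2)$.
\end{abstract}

\section{Introduction}

Estimating the spectrum of a state $\rho$ and estimating the mean of an observable
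$\Ob$ are two basic tasks in quantum statistics. The nonlinear functionals
$\tr(\Ob\rho^k)$ combine them. Chen, Wang, Yu, and Zhang \cite{CWYZ25} found that
the symmetrized estimators $\Ob_1,\Ob_2,\dots$ of these functionals commute, so
that a single measurement serves for every $k$.

Write $\lambda_1(X)\ge\dots\ge\lambda_d(X)$ for the eigenvalues of a $d\times d$
Hermitian matrix $X$. Since
\[
\tr(\Ob\rho^k)=\frac1{k+1}\,\frac{d}{dt}\Big|_{t=0}\ \sum_{i=1}^d\lambda_i(\rho+t\Ob)^{k+1},
\]
their measurement reports the first-order response of the spectrum of $\rho$ to the
perturbation $\Ob$. In this paper we ask for the full response, that is, for
\begin{equation}\label{eq:task}
\lambda_1(\rho+t\Ob),\ \lambda_2(\rho+t\Ob),\ \dots,\ \lambda_d(\rho+t\Ob)
\qquad\text{for all }t\in T,
\end{equation}
where $T\subseteq\R$ may be the whole line. These numbers depend on the eigenvectors
of $\rho$ as well as on its eigenvalues. Tomography gives them to within $\eps$ from
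$O(d/\eps^2)$ samples \cite{OW16}.

We show that a refinement of the measurement of \cite{CWYZ25} removes the factor
$d$, and we determine the price of simultaneity up to a constant factor.

\subsection{Main results}

Throughout, $0<\eps\le1/2$ and $\|\cdot\|$ is the operator norm. To estimate a
family of numbers means to get all of them within the stated error with probability
at least $2/3$. We count samples and do not bound running time.

\begin{theorem}[Simultaneous spectrum estimator]\label{thm:main}
For any known observable $\Ob$ and any nonempty $T\subseteq\R$, the values in
\eqref{eq:task} can be estimated to within additive error $\eps$ using
\begin{equation}\label{eq:rate}
O\left(\frac{\log\bigl(1+\min\{|T|,1/\eps\}\bigr)}{\eps^2}\right)
\end{equation}
samples of $\rho$. The implied constant does not depend on $d$, $\Ob$, or $T$.
\end{theorem}

Thus the entire ordered spectrum of $\rho+\Ob$ costs as much as the bias of a coin,
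up to a constant factor. The logarithm in \eqref{eq:rate} cannot be removed.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $\eps$ be sufficiently small.
\begin{enumerate}
\item For every $\Ob$ of dimension at least $2$ and every $t$, estimating
$\lambda_1(\rho+t\Ob)$ to within $\eps$ requires $\Omega(1/\eps^2)$ samples.
\item For every $m\ge1$ there are an observable with $\|\Ob\|=1$ and a set
$T\subseteq[1,2]$ of size $m$ for which estimating \eqref{eq:task} to within $\eps$
requires $\Omega(\log(1+\min\{m,1/\eps\})/\eps^2)$ samples, even if $\rho$ is pure.
\end{enumerate}
\end{theorem}

The observable can be replaced by a second unknown state.

\begin{theorem}[Two unknown states]\label{thm:two}
For any nonempty $T\subseteq[-1,1]^2$, the values $\lambda_i(a\rho+b\sigma)$, for
all $i$ and all $(a,b)\in T$, can be estimated to within $\eps$ using
\eqref{eq:rate} samples of $\rho$ and $\sigma$.
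\end{theorem}

\subsection{Related work}

Table~\ref{tab:cmp} compares our bounds with earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Quantities & Prior Works & This Work\\
\midrule
one eigenvalue of $\rho$ & $O(1/\eps^2)$ \cite{OW17} & /\\
spectrum of $\rho+\Ob$ & $O(d/\eps^2)$ \cite{OW16} & $\Theta(1/\eps^2)$\\
spectra of $\rho+t\Ob$, all $t\in\R$ & $O(d/\eps^2)$ \cite{OW16} & $\Theta(\log(1/\eps)/\eps^2)$\\
spectrum of $\rho-\sigma$ & $O(d/\eps^2)$ \cite{OW16} & $\Theta(1/\eps^2)$\\
$\|\rho-\sigma\|$ & $\Theta(1/\eps^2)$ if one is pure \cite{LWY26} & $\Theta(1/\eps^2)$ for all states\\
\bottomrule
\end{tabular}
\caption{Samples needed for additive error $\eps$ in each quantity.}
\label{tab:cmp}
\end{table}

\paragraph{Spectrum estimation}
Weak Schur sampling \cite{KW01} estimates each eigenvalue of $\rho$ at a
dimension-free rate \cite{OW16,OW17}. For total variation error, better estimators
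were found recently \cite{PSTW26,BST26}. These methods apply to $\rho+\Ob$ when $\Ob$
is positive and has bounded trace, because one can then prepare the corresponding
mixture. No such mixture exists for a general Hamiltonian or for $\rho-\sigma$.

\paragraph{Distances between states}
Liu, Wang, and Yu \cite{LWY26} study the operator norm distance and obtain the
optimal sample complexity when one state is pure. For two mixed states, density
matrix exponentiation \cite{LMR14} with phase estimation gives a dimension-free
bound with a larger power of $1/\eps$. We know of no earlier $O(1/\eps^2)$ bound.
Chen, Gao, and Wang \cite{CGW26} settle the sample complexity of the trace distance,
which does depend on the dimension. In the query model, Patel \cite{Pat26} estimates
the trace distance through the change in a spectrum caused by adding a state.

\paragraph{Origins of the tools}
The commutativity that we use is a known property of the Gaudin model
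\cite{Tal06,ALTZ14,KMT24}. We observe that it contains the commutativity in
\cite{CWYZ25} and use it for estimation. Our second-moment formula is a Poisson form
of the Hoeffding decomposition of quantum U-statistics \cite{GB10,CGW26}. Locating
eigenvalues through the second moment of a characteristic polynomial is an idea from
random matrix theory \cite{BCG22}, and the regions on which we do so resemble those
of Biane \cite{Bia97}. The passage to the real axis follows the principle of
Levinson's log-log theorem \cite{Lev40}, carried out with almost analytic extensions
\cite{Dyn93}. The main new step is the damping argument of
Section~\ref{sec:compare}.

\subsection{Organization of this paper}

Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:simul} builds the
measurement, and Section~\ref{sec:upper} turns its outcome into eigenvalue estimates.
Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:app} two
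applications, and Section~\ref{sec:discus} some open questions.

\section{Technical Overview}\label{sec:overview}

\subsection{The simultaneous estimators}

One measurement on about $n$ samples returns an unbiased estimate $P(z)$ of
$Q(z)=\det(z-\rho-t\Ob)$, for all $z$ and $t$ together. Its relative variance is
about
\[
\frac1n\tr\bigl(\rho\,|z-\rho-t\Ob|^{-2}\bigr)\le\frac1{n(\Im z)^2}.
\]
So $n=O(1/\eps^2)$ samples determine $Q$ to a small relative error at distance $\eps$
from the real axis.

To locate the $i$-th eigenvalue, however, we must count the eigenvalues above a
threshold with error below $1$, while about $1/\eps$ displaced eigenvalues may lie
nearby. An analytic cutoff function always has tails that pick up some of them. We
therefore need information arbitrarily close to the real axis.

We get it by giving $\rho$ a complex coefficient, which the same measurement allows.
This damps the directions in which $\rho$ is large. Near a window with few
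eigenvalues, a pigeonhole argument finds a damping strength at which the variance is
small. The bound on the variance is itself a derivative of $\log|Q|$ in the damping
strength. It therefore transfers to any other state that fits the same data. We
deduce that the smoothed eigenvalue counts of two fitting states differ by at most
$(1+k)/4$, where $k$ is the local eigenvalue count of \emph{either} state. Using this
once for each state shows that their ordered spectra are close.

Medians then handle a finite set $T$. For $T=\R$, measuring $\Ob$ on some extra
samples reduces the line to $\operatorname{poly}(1/\eps)$ representatives.

\subsection{Lower bounds}

Take a pure state with one large amplitude and $M$ amplitudes of order $\eps$. As $t$
varies, its large eigenvalue meets $M$ levels of $t\Ob$ in turn. The width of the
$j$-th avoided crossing reveals the $j$-th small amplitude. The spectra ignore
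phases, so we can randomize them. What remains is a coupon collector problem.

\section{Simultaneous Estimators}\label{sec:simul}

We treat two settings together.
\begin{itemize}
\item \emph{Setting I}: there is one unknown state $\rho_1=\rho$, and $A$ ranges over
the real multiples of $\Ob$.
\item \emph{Setting II}: there are two unknown states $\rho_1=\rho$ and
$\rho_2=\sigma$, and $A=0$.
\end{itemize}

\begin{theorem}\label{thm:meas}
Take $N_p$ samples of $\rho_p$, where the $N_p$ are independent Poisson variables of
mean $n$. There is a measurement whose outcome determines a polynomial $P_{A,w}(z)$
for every $A$ and all complex weights $w=(w_p)$, with the following property. Put
$X=A+\sum_pw_p\rho_p$ and $\tau=\sum_p|w_p|^2\rho_p$. Whenever $R=(z-X)^{-1}$ exists,
\[
\E[P_{A,w}(z)]=\det(z-X),\qquad
\E\left|\frac{P_{A,w}(z)}{\det(z-X)}-1\right|^2
\le\sum_{j\ge1}\left(\frac{\tr(R^\dagger R\tau)}{n}\right)^j.
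\]
\end{theorem}

\subsection{The commuting observables}

For a polynomial function $F$ on $d\times d$ matrices, define the operator
$\nabla^jF(A)$ on $(\mathbb C^d)^{\otimes j}$ by
\[
\tr\bigl(\nabla^jF(A)\,(X_1\otimes\dots\otimes X_j)\bigr)
=\partial_{s_1}\cdots\partial_{s_j}F(A+s_1X_1+\dots+s_jX_j)\big|_{s=0}.
\]
Given $N$ registers and $J\subseteq[N]$, let $\nabla^JF(A)$ be $\nabla^{|J|}F(A)$
acting on the registers in $J$. It is Hermitian if $A$ is Hermitian and $F$ is real on
Hermitian matrices. Call $F$ \emph{spectral} if it is a symmetric polynomial in the
eigenvalues.

\begin{theorem}[{\cite[Section 4.1]{ALTZ14}; see \cite[Theorem 2.3(i)]{KMT24}}]
\label{thm:gaudin}
Fix a $d\times d$ matrix $h$ and $z_1,\dots,z_N\in\mathbb C$. The operators
\[
\sum_{J\subseteq[N]}\ \prod_{i\notin J}(u+z_i)\ \nabla^JF(h),
\qquad u\in\mathbb C,\quad F\text{ spectral},
\]
commute pairwise.
\end{theorem}

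The references state this for Schur polynomials, which span the spectral polynomials.
Now let $N=\sum_pN_p$, and let register $i$ hold the state $\rho_{p(i)}$.

\begin{definition}
Let $F$ be a homogeneous spectral polynomial with real coefficients. In Setting I,
put $G_j(F)=\sum_{|J|=j}\nabla^JF(\Ob)$. In Setting II, put
$G_{j_1,j_2}(F)=\sum_J\nabla^JF(0)$, summed over the sets $J$ containing $j_1$ samples
of $\rho$ and $j_2$ samples of $\sigma$.
\end{definition}

\begin{proposition}\label{prop:commute}
In each setting, these Hermitian operators commute pairwise.
\end{proposition}

\begin{proof}
In Setting I, take $h=\Ob$ and all $z_i=0$ in Theorem~\ref{thm:gaudin}. Then $G_j(F)$
is the coefficient of $u^{N-j}$. In Setting II, take $h=0$ and $z_i=p(i)-1$. Only sets
with $|J|=\deg F$ contribute, and the operator becomes
\[
u^{N_1}(u+1)^{N_2}\sum_{j_1+j_2=\deg F}u^{-j_1}(u+1)^{-j_2}\,G_{j_1,j_2}(F).
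\]
The functions of $u$ in this sum are linearly independent. Hence each
$G_{j_1,j_2}(F)$ lies in the span of the commuting family.
\end{proof}

Our measurement is the joint spectral measurement of these operators.

\begin{remark}
For $F(X)=\tr X^{k+1}$, the $k$-th derivative at $\Ob$ is
$(k+1)\sum_{\pi}\tr(\Ob X_{\pi(1)}\cdots X_{\pi(k)})$. So for $k\le N$ we have
$G_k(F)=(k+1)\frac{N!}{(N-k)!}\,\Ob_k$, where $\Ob_k$ is the estimator of
\cite{CWYZ25}. Our measurement refines theirs.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:meas}}

\begin{proof}
Let $F(Y)=\det(z-Y)$ and
\[
D=\sum_{J\subseteq[N]}n^{-|J|}\prod_{i\in J}w_{p(i)}\ \nabla^JF(A).
\]
Splitting $F$ into homogeneous parts shows that $D$ is a linear combination of the
operators in Proposition~\ref{prop:commute}, with coefficients polynomial in $z$. Let
$P_{A,w}(z)$ be the eigenvalue of $D$ on the observed joint eigenspace. Its mean and
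mean square modulus are the expectations of $D$ and $D^\dagger D$.

We use the factorial moments of the Poisson law. For any sequence $(p_1,\dots,p_l)$,
the expected number of tuples of distinct registers holding
$\rho_{p_1},\dots,\rho_{p_l}$ is $n^l$. With $\Delta=\sum_pw_p\rho_p$, Taylor's
formula gives
\[
\E[P_{A,w}(z)]=\sum_l\frac1{l!}\tr\bigl(\nabla^lF(A)\Delta^{\otimes l}\bigr)=F(X).
\]

Expand $D^\dagger D$ as a sum over pairs $(J,J')$. Let $j,l,l'$ be the sizes of
$J\cap J'$, $J\setminus J'$, and $J'\setminus J$. Counting tuples contributes
$n^{j+l+l'}/(j!\,l!\,l'!)$, and the normalization contributes $n^{-2j-l-l'}$. After
summing over the states held, a shared register carries $\tau$. Each other register
contracts one argument of its own derivative with $\Delta$. By Taylor's formula, the
finite sums over $l$ and $l'$ move the base point from $A$ to $X$. Therefore
\[
\E|P_{A,w}(z)|^2=\sum_{j\ge0}\frac1{j!\,n^j}
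\tr\bigl(\nabla^jF(X)^\dagger\,\nabla^jF(X)\,\tau^{\otimes j}\bigr).
\]

Let $\Pi_j$ be the antisymmetric projector. Then $\tr(\Pi_jY^{\otimes j})=e_j(Y)$, the
$j$-th elementary symmetric polynomial of the eigenvalues of $Y$. From
$F(X+Y)=F(X)\det(1-RY)$ we obtain
$\nabla^jF(X)=(-1)^jj!\,F(X)\,\Pi_jR^{\otimes j}$. Hence
\[
\E|P_{A,w}(z)|^2=|F(X)|^2\sum_{j\ge0}\frac{j!\,e_j(R^\dagger R\tau)}{n^j}.
\]
The eigenvalues of $R^\dagger R\tau$ are nonnegative, so $j!\,e_j\le e_1^j$.
Subtracting the term $j=0$ finishes the proof.
\end{proof}

\section{Sample Complexity Upper Bounds}\label{sec:upper}

Call $\rho+t\Ob$, or $a\rho+b\sigma$ with $|a|,|b|\le1$, a \emph{target}. Most of this
section proves the following statement, in which the measurement does not depend on
the target.

\begin{theorem}\label{thm:single}
Perform the measurement of Theorem~\ref{thm:meas} with a suitable $n=O(1/\eps^2)$. For
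each target, its outcome determines estimates of all the ordered eigenvalues. For each
fixed target, these are all within $\eps$ with probability at least $0.9$.
\end{theorem}

We write $z=x+\ii y$. The letter $K$ denotes a sufficiently large absolute constant.
The letters $C,c$ denote positive absolute constants that do not depend on $K$.

\subsection{The eigenvalue estimator}

Fix a target, and set $\Lambda=10/\eps$ and $n=8K\Lambda^2$. Let $H$ be $\Lambda$ times
the target. Let $S=\rho$ in Setting I and $S=(\rho+\sigma)/2$ in Setting II. Every
candidate for the unknown state, or pair of states, gives such a pair $(H,S)$, which we
call a \emph{model}. Any two models satisfy $\|H-\tilde H\|_1\le4\Lambda$.

For $y>0$ and a damping strength $\kappa\ge0$, define
\[
Q_\kappa(z)=\det(z-H+\ii\kappa S),\qquad
v_\kappa(z)=-\frac1y\Im\tr\bigl(S(z-H+\ii\kappa S)^{-1}\bigr).
\]

\begin{lemma}\label{lem:v}
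Let $R=(z-H+\ii\kappa S)^{-1}$.
\begin{enumerate}
\item $\tr(R^\dagger RS)\le v_\kappa(z)$.
\item $v_\kappa(z)=\int|z-s|^{-2}d\mu_\kappa(s)$ for a probability measure $\mu_\kappa$
on $\R$. In particular, $v_\kappa$ decreases in $y$, $v_\kappa\le y^{-2}$, and
$\int v_\kappa\,dx=\pi/y$.
\item $v_\kappa(z)/2\le v_{\kappa'}(z)\le2v_\kappa(z)$ whenever
$0<\kappa\le\kappa'\le2\kappa$.
\item $\partial_\kappa\log|Q_\kappa(z)|=y\,v_\kappa(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $-\Im R=R^\dagger(y+\kappa S)R$ gives (1). It also shows that $\tr(SR)$
maps the upper half-plane to the lower one. As $z\tr(SR)\to1$ at infinity, $\tr(SR)$ is
the Cauchy transform of a probability measure, which gives (2). The function
$w\mapsto-\Im\tr(S(z-H+wS)^{-1})$ is positive and harmonic for $\Im w>0$, so (3) is
Harnack's inequality. Finally, $\partial_\kappa\log Q_\kappa=\ii\tr(SR)$ gives (4).
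\end{proof}

Let $\mathcal K$ consist of $0$ and the numbers $1,2,4,\dots$ that are at most
$\Lambda$. For $\kappa\in\mathcal K$ we have $H-\ii\kappa S=A+\sum_pw_p\rho_p$, where
\[
A=\Lambda t\Ob,\quad w_1=\Lambda-\ii\kappa,
\qquad\text{or}\qquad
A=0,\quad w=(\Lambda a-\ii\kappa/2,\ \Lambda b-\ii\kappa/2).
\]
These parameters are known, and $\tau\preceq4\Lambda^2S$. Put $P_\kappa=P_{A,w}$, and
for a model put $f_\kappa=P_\kappa/Q_\kappa$. By Theorem~\ref{thm:meas} and
Lemma~\ref{lem:v}(1), the true model satisfies
\begin{equation}\label{eq:var}
\E|f_\kappa(z)-1|^2\le v_\kappa(z)/K\qquad\text{whenever }v_\kappa(z)\le K.
\end{equation}

\begin{definition}\label{def:fit}
Write $\kappa_+=\max\{\kappa,1\}$. A model \emph{fits} the outcome if
\[
|f_\kappa(z)-1|\le K^{-1/4}\,\kappa_+^{1/8}\max\{y^{-2},y^{-1/2}\}
\]
for all $\kappa\in\mathcal K$ and all $z$ with $y>0$ and $v_\kappa(z)\le K/4$. Both
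$f_\kappa$ and $v_\kappa$ are computed from that model.
\end{definition}

The estimator picks any fitting model $(\tilde H,\tilde S)$ and outputs the eigenvalues
of $\tilde H/\Lambda$. If no model fits, its output is arbitrary.

\begin{lemma}\label{lem:truefit}
The true model fits with probability at least $1-C/\sqrt K$.
\end{lemma}

\begin{proof}
Let $\omega(y)=\min\{y^2,y^{-1}\}$ and
\[
W=\sum_{\kappa\in\mathcal K}\kappa_+^{-1/4}
\iint_{y>0,\ v_\kappa\le K}|f_\kappa-1|^2\,\omega(y)\,dx\,dy.
\]
By \eqref{eq:var} and Lemma~\ref{lem:v}(2),
$\E[W]\le(C/K)\int_0^\infty\omega(y)y^{-1}dy\le C/K$.

Suppose $v_\kappa(z)\le K/4$. On the disc of radius $y/2$ about $z$, we have
$v_\kappa\le K$, and the weight is at least $\omega(y)/4$. The mean value inequality on
this disc gives
\[
|f_\kappa(z)-1|^2\le\frac{16\,\kappa_+^{1/4}W}{\pi y^2\omega(y)}
=\frac{16}{\pi}\,W\kappa_+^{1/4}\max\{y^{-4},y^{-1}\}.
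\]
So the model fits if $W\le\pi/(16\sqrt K)$. Now apply Markov's inequality.
\end{proof}

It remains to show that any two fitting models have close spectra. This part of the
proof is deterministic.

\subsection{Comparing two models near the real axis}\label{sec:compare}

We first show that some damping strength makes $v_\kappa$ small near a window with few
eigenvalues.

\begin{lemma}\label{lem:damp}
Let $0<y\le1$, and suppose $H$ has at most $k$ eigenvalues in $(x-1,x+1)$. Put
$\kappa_0=(k+1)(2/y)^{15}$. Then $v_\kappa(z)\le6$ for some power of two
$\kappa\in[\kappa_0,\,2^{1/y+1}\kappa_0]$.
\end{lemma}

\begin{proof}
Let $M=\sqrt S(z-H)^{-1}\sqrt S$. Then $Q_\kappa=Q_0\det(1+\ii\kappa M)$, so
Lemma~\ref{lem:v}(4) gives
\[
\kappa y\,v_\kappa(z)=\Re\tr\bigl(1-(1+\ii\kappa M)^{-1}\bigr).
\]
Remove from $(z-H)^{-1}$ the terms belonging to eigenvalues in $(x-1,x+1)$. This changes
$M$ by rank at most $k$. The result is $B-\ii Y$, where $B$ is Hermitian,
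$\|B\|_1\le1$, $Y\succeq0$, and $\tr Y\le y$.

Each of $1+\ii\kappa M$, $1+\ii\kappa B+\kappa Y$, and $1+\ii\kappa B$ has real part at
least $1$, so their inverses are contractions. The first two inverses differ by rank at
most $k$, so their traces differ by at most $2k$. By the resolvent identity, the traces
of the last two differ by at most $\kappa y$. If $b_i$ are the eigenvalues of $B$, we
get
\[
v_\kappa(z)\le\frac{2k}{\kappa y}+1
+\frac1y\sum_i|b_i|\,\frac{\kappa|b_i|}{1+\kappa^2b_i^2}.
\]
For each $b$, the sum of $\kappa|b|/(1+\kappa^2b^2)$ over all powers of two is at most
$4$. Among the first $\lceil1/y\rceil$ powers of two that are at least $\kappa_0$, one
therefore makes the last term at most $4$. For this $\kappa$, the first term is at most
$1$.
\end{proof}

Now fix two fitting models, and mark the quantities of the second with a tilde. Put
\[
u_\kappa=\log|Q_\kappa/\tilde Q_\kappa|,
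\]
which is harmonic in the upper half-plane.

\begin{lemma}\label{lem:sector}
Let $0<y\le1$, and let $\kappa\in\mathcal K$ satisfy $\kappa\ge(2/y)^{15}$. If
$v_\kappa(z),\tilde v_\kappa(z)\le200$, then $|u_\kappa(z)|\le\kappa y$.
\end{lemma}

\begin{proof}
Consider the sector $U=\{x+\ii y/2+\zeta:|\Re\zeta|<\Im\zeta\}$. For $z'\in U$ we have
$|z-z'|\le\sqrt2\Im z'$, so $|z-s|\le(1+\sqrt2)|z'-s|$ for all real $s$. By
Lemma~\ref{lem:v}(2), both $v_\kappa$ and $\tilde v_\kappa$ are at most $1200\le K/4$ on
$U$.

By Definition~\ref{def:fit}, $\log|f_\kappa|$ and $\log|\tilde f_\kappa|$ are at most
$L=4\kappa^{1/8}y^{-2}$ on $U$. Hence
\[
h=(L-\log|f_\kappa|)+(L-\log|\tilde f_\kappa|)
\]
is a sum of two nonnegative superharmonic functions. Away from the zeros of $P_\kappa$,
their difference is $u_\kappa$. So $|u_\kappa|\le h$. At
$z_*=x+\ii y/2+\ii\kappa^{1/4}$, both $f_\kappa$ and $\tilde f_\kappa$ are within $1/2$
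of $1$. Thus $h(z_*)\le2L+2\log2\le10\kappa^{1/8}y^{-2}$.

The map $\zeta\mapsto-\zeta^2$ takes the sector onto the right half-plane. It sends
$z_*$ to $\kappa^{1/2}$ and $z$ to $y^2/4$. Map the half-plane onto the unit disc with
$z_*$ going to $0$. The image of $z$ then has modulus $r$ with
$(1+r)/(1-r)=4\kappa^{1/2}y^{-2}$. Apply the Poisson formula to $u_\kappa$ on circles of
radius tending to $1$. The mean of $h$ on each circle is at most $h(z_*)$, so
\[
|u_\kappa(z)|\le\frac{1+r}{1-r}\,h(z_*)\le40\,\kappa^{5/8}y^{-4}\le\kappa y.\qedhere
\]
\end{proof}

The next bound assumes nothing about the eigenvalues of $\tilde H$.

\begin{proposition}\label{prop:local}
If $0<y\le1$ and $H$ has at most $k$ eigenvalues in $(x-1,x+1)$, then
\[
|u_0(z)|\le C(k+1)e^{1/y}.
\]
\end{proposition}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:damp}. It suffices to prove $|u_0(z)|\le8\kappa/y$.
Differentiating $\log\det$ along the segment from $H$ to $\tilde H$ gives
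$|u_0(z)|\le\|H-\tilde H\|_1/y\le4\Lambda/y$. This settles the case $2\kappa>\Lambda$,
so assume that $\kappa$ and $2\kappa$ lie in $\mathcal K$.

We claim that $\tilde v_\kappa(z)\le100$. Suppose not. Since
$\tilde v_\kappa(x+\ii)\le1$, there is $z_1=x+\ii y_1$ with $y<y_1<1$ and
$\tilde v_\kappa(z_1)=100$. Also $v_\kappa(z_1)\le v_\kappa(z)\le6$. By
Lemma~\ref{lem:v}(3),
\[
v_{\kappa'}(z_1)\le12,\qquad50\le\tilde v_{\kappa'}(z_1)\le200
\qquad(\kappa\le\kappa'\le2\kappa).
\]
Lemma~\ref{lem:sector} at $\kappa$ and at $2\kappa$ gives
$|u_\kappa(z_1)-u_{2\kappa}(z_1)|\le3\kappa y_1$. But by Lemma~\ref{lem:v}(4),
\[
u_\kappa(z_1)-u_{2\kappa}(z_1)
=y_1\int_\kappa^{2\kappa}\bigl(\tilde v_{\kappa'}(z_1)-v_{\kappa'}(z_1)\bigr)\,d\kappa'
\ge38\,\kappa y_1.
\]
This contradiction proves the claim.

Lemma~\ref{lem:sector} now applies at $z$. With Lemma~\ref{lem:v}(2) and (4), it gives
\[
|u_0(z)|\le|u_\kappa(z)|+y\int_0^\kappa|v_{\kappa'}(z)-\tilde v_{\kappa'}(z)|\,d\kappa'
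\le\kappa y+\kappa/y.\qedhere
\]
\end{proof}

\subsection{Counting eigenvalues}

Let $\psi$ be the probability density proportional to $\exp(-(1-x^2)^{-3})$ on $(-1,1)$
and equal to $0$ elsewhere. Write $\bar\partial=(\partial_x+\ii\partial_y)/2$.

\begin{lemma}\label{lem:ext}
The function $\psi$ has a $C^1$ extension $\Psi$ to $\mathbb C$, supported in
$|x|\le1$, $|y|\le1/2$, with $|\bar\partial\Psi|\le Ce^{-c/|y|^3}$.
\end{lemma}

\begin{proof}
Cauchy's estimates on discs of radius $c(1-|x|)$ give the standard bound
$|\psi^{(j)}|\le B^{j+1}(j!)^{4/3}$, for some $B\ge1$. Choose a smooth
$\chi\colon\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$. Put
$\chi_j(y)=\chi(2B(j+1)^{1/3}y)$ and
\[
\Psi(z)=\sum_{j\ge0}\psi^{(j)}(x)\frac{(\ii y)^j}{j!}\chi_j(y).
\]
The $j$-th term and its first derivatives are $O((j+1)^22^{-j})$. Moreover,
\[
2\bar\partial\Psi=\sum_{j\ge0}\frac{(\ii y)^j}{j!}
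\Bigl(\psi^{(j+1)}(x)\bigl(\chi_j(y)-\chi_{j+1}(y)\bigr)+\ii\,\psi^{(j)}(x)\chi_j'(y)\Bigr).
\]
Here the $j$-th term is $O((j+1)^22^{-j})$, and it vanishes unless
$j+2\ge(4B|y|)^{-3}$.
\end{proof}

Let $\nu(s)$ and $\tilde\nu(s)$ be the numbers of eigenvalues of $H$ and $\tilde H$ that
exceed $s$.

\begin{lemma}\label{lem:count}
For every $x_0\in\R$,
\[
\left|\int\psi(s-x_0)\bigl(\tilde\nu(s)-\nu(s)\bigr)\,ds\right|
\le\frac14\bigl(1+\nu(x_0-3)-\nu(x_0+3)\bigr).
\]
The same holds with the two models exchanged.
\end{lemma}

\begin{proof}
Put $k=\nu(x_0-3)-\nu(x_0+3)$. Using principal logarithms, define
\[
g(z)=\sum_i\bigl(\log(z-\lambda_i(H))-\log(z-\lambda_i(\tilde H))\bigr).
\]
Then $\Re g=u_0$, and $\Im g(s+\ii0)=\pi(\nu(s)-\tilde\nu(s))$ for almost every $s$.

Let $y_K=2K^{-1/8}$. For $y\ge y_K$ we have $v_0,\tilde v_0\le y^{-2}\le K/4$, so $f_0$
and $\tilde f_0$ are within $1/4$ of $1$. In this half-plane
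$g=\log\tilde f_0-\log f_0$, because both sides have the same exponential and tend to
$0$ as $y\to\infty$. Hence
\begin{equation}\label{eq:high}
|g(z)|\le4K^{-1/4}y^{-2}\qquad(y_K\le y\le1).
\end{equation}

For $|x-x_0|\le1$ and $y\le1/2$, Proposition~\ref{prop:local} bounds $|\Re g|$ by
$C(k+1)e^{2/y}$ on the disc of radius $y/2$ about $z$. The gradient estimate for
harmonic functions gives $|g'(z)|\le C(k+1)y^{-1}e^{2/y}$. Integrating down from height
$1/2$, where \eqref{eq:high} applies, we get
\begin{equation}\label{eq:low}
|g(z)|\le C(k+1)e^{3/y}\qquad(|x-x_0|\le1,\ 0<y\le1/2).
\end{equation}

The boundary singularities of $g$ are logarithmic, so Stokes' formula applies:
\[
\left|\int\psi(s-x_0)g(s+\ii0)\,ds\right|
\le2\iint_{y>0}|\bar\partial\Psi(z-x_0)|\,|g(z)|\,dx\,dy.
\]
By \eqref{eq:high}, \eqref{eq:low}, and Lemma~\ref{lem:ext}, the right side is at most
\[
CK^{-1/4}+C(k+1)\int_0^{y_K}e^{3/y-c/y^3}\,dy.
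\]
For large $K$ this is at most $(k+1)/4$. Take imaginary parts to conclude.
\end{proof}

\begin{proposition}\label{prop:close}
Any two fitting models satisfy $|\lambda_i(H)-\lambda_i(\tilde H)|\le10$ for all $i$.
\end{proposition}

\begin{proof}
Suppose that $\lambda_i(\tilde H)>\lambda_i(H)+10$, and let $x_*$ be the midpoint of
these two numbers. For $s\in[-5,5]$, put
\[
\alpha(s)=i-\tfrac12-\nu(x_*+s),\qquad\beta(s)=\tilde\nu(x_*+s)-i+\tfrac12.
\]
Both are at least $1/2$, and their sum is $(\tilde\nu-\nu)(x_*+s)$. Also $\alpha$ is
nondecreasing and $\beta$ is nonincreasing. Lemma~\ref{lem:count} at $x_*-2$ gives
\[
\beta(-1)\le\tfrac14\bigl(1+\alpha(1)-\alpha(-5)\bigr)\le\tfrac12\alpha(1).
\]
At $x_*+2$, with the models exchanged, it gives
\[
\alpha(1)\le\tfrac14\bigl(1+\beta(-1)-\beta(5)\bigr)\le\tfrac12\beta(-1).
\]
These contradict each other. The other case is symmetric.
\end{proof}

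\begin{proof}[Proof of Theorem~\ref{thm:single}]
Fix $K$ large enough for all the statements above. By Lemma~\ref{lem:truefit}, the true
model fits with probability at least $0.9$. In that case, Proposition~\ref{prop:close}
bounds every error by $10/\Lambda=\eps$.
\end{proof}

\subsection{Finitely many targets}\label{sec:finite}

Given $m$ targets, repeat the measurement $O(\log(1+m))$ times and take the median
estimate of each eigenvalue of each target. By Hoeffding's inequality and a union bound,
with probability at least $0.95$ every target has a majority of accurate repetitions.
Then all the medians are accurate. Abort if the total number of samples would exceed
$20$ times its mean, which happens with probability at most $0.05$.

We have used $O(\log(1+m)/\eps^2)$ samples, and we succeed with probability at least
$0.9$. This proves Theorems~\ref{thm:main} and~\ref{thm:two} when $|T|\le1/\eps$.

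For larger $T$ in Theorem~\ref{thm:two}, use accuracy $\eps/2$ on a grid of mesh
$\eps/4$ in $[-1,1]^2$. Weyl's inequality extends the estimates to the whole square.
This completes the proof of Theorem~\ref{thm:two}.

\subsection{All real $t$}

A grid does not suffice for Theorem~\ref{thm:main}, since $t\Ob$ is unbounded. Put
\[
\varphi(s)=\int_{-\infty}^{s/\eps}\psi,\qquad
\Xi(B)=\tr\varphi(\rho+B)-\tr\varphi(B)
\]
for Hermitian $B$. Since $\Xi(B)=\int_0^1\tr(\rho\,\varphi'(B+s\rho))\,ds$, we have
$0\le\Xi\le\Gamma$, where $\Gamma=\|\psi\|_\infty/\eps$.

\begin{lemma}\label{lem:stable}
If $B_0$ and $B_1$ are commuting Hermitian matrices and $|s|\le\eps$, then
\[
|\Xi(B_0-s)-\Xi(B_1-s)|\le
C\eps^{-2}\tr\bigl(\rho\,|\arctan(B_0/\eps)-\arctan(B_1/\eps)|\bigr).
\]
\end{lemma}

\begin{proof}
Put $\theta_j=\arctan(B_j/\eps)$ and $V=\rho/\eps$. For $r\in[0,1]$, let
$B=\tan((1-r)\theta_0+r\theta_1)$, so that $\dot B=(1+B^2)(\theta_1-\theta_0)$. Then
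\[
\frac d{dr}\Xi(\eps B-s)=\tr\Bigl(\bigl(\psi(V+B-s/\eps)-\psi(B-s/\eps)\bigr)\dot B\Bigr).
\]
By the Cauchy--Pompeiu (Helffer--Sj\"ostrand) formula, its modulus is at most
\[
\frac1\pi\iint|\bar\partial\Psi(z-s/\eps)|\,\bigl|\tr((R-R_0)\dot B)\bigr|\,dx\,dy,
\]
where $R=(z-V-B)^{-1}$ and $R_0=(z-B)^{-1}$. We have
$R-R_0=R_0\sqrt V(1+\sqrt VR\sqrt V)\sqrt VR_0$. The matrices $R_0$ and $\dot B$ are
diagonal in a common basis, and $(1+B^2)|R_0|^2\preceq Cy^{-2}$ on the support of the
integrand. Hence
\[
\bigl|\tr((R-R_0)\dot B)\bigr|
\le\Bigl(1+\frac1{\eps|y|}\Bigr)\tr\bigl(V|R_0|^2|\dot B|\bigr)
\le\frac{C}{\eps^2|y|^3}\tr(\rho\,|\theta_1-\theta_0|).
\]
Integrate using Lemma~\ref{lem:ext}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to treat $T=\R$. We obtain error $2\eps$, which suffices after halving
$\eps$.

\emph{Sampling the observable.}
Let $\eta=c\eps^2$ for a small constant $c$, and let $\mu$ be the law of the outcome of
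measuring $\Ob$ on $\rho$. Draw $O(\eta^{-1}\log(1/\eta))$ outcomes $o_1,o_2,\dots$.
With probability at least $0.99$, every interval containing no $o_j$ has $\mu$-mass at
most $\eta$. Indeed, write the outcomes as quantiles of uniform variables. It suffices
that these variables hit each of $\lceil2/\eta\rceil$ equal cells of $(0,1)$. Assume
this event.

\emph{Choosing representatives.}
For $(t,x)\in\R^2$, put $\theta_{t,x}(o)=\arctan((to-x)/\eps)$ and
\[
Z_0(t,x)=\tr\varphi(t\Ob-x),\qquad
D_\pm(t,x)=\min\bigl\{\Gamma,\ |Z_0(t,x)-Z_0(t,x\pm\eps)|\bigr\}.
\]
These quantities are known. The \emph{signature} of $(t,x)$ consists of the integers
$\lfloor\theta_{t,x}(o_j)/\eta\rfloor$ for all $j$, and the two integers
$\lfloor10D_\pm(t,x)\rfloor$. The first part is constant on each face of an arrangement
of $\operatorname{poly}(1/\eps)$ lines in the $(t,x)$-plane. The second part takes
$O(\Gamma^2)$ values. So there are $\operatorname{poly}(1/\eps)$ signatures.

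Choose a representative $(t',x')$ of each signature. Using fresh samples and
Section~\ref{sec:finite}, obtain estimates $\hat\lambda_i(t')$ within $\eps$ for all the
representatives. The total cost is $O(\log(1/\eps)/\eps^2)$ samples.

\emph{Transferring the estimates.}
Let $(t,x)$ have representative $(t',x')$. The functions $\theta_{t,x}$ and
$\theta_{t',x'}$ differ by at most $\eta$ at each $o_j$. On each component of
$\R\setminus\{o_j\}_j$, they differ by at most $\eta$ plus their oscillations there.
Each function has total variation at most $\pi$, and each component has mass at most
$\eta$. Hence $\int|\theta_{t,x}-\theta_{t',x'}|\,d\mu\le(1+2\pi)\eta$. For small $c$,
Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:transfer}
|\Xi(t\Ob-x\pm\eps)-\Xi(t'\Ob-x'\pm\eps)|\le0.1.
\end{equation}

Put $Z(t,x)=\tr\varphi(\rho+t\Ob-x)=Z_0(t,x)+\Xi(t\Ob-x)$. Since $\varphi$ is monotone,
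$\sum_i\varphi(\hat\lambda_i(t')-x')$ lies between $Z(t',x'+\eps)$ and $Z(t',x'-\eps)$.
Subtract $Z_0(t',x')$ from this sum, and let $\hat\Xi$ be the point of $[0,\Gamma]$
nearest to the result. As $0\le\Xi\le\Gamma$,
\[
\Xi(t'\Ob-x'-\eps)-D_+(t',x')\le\hat\Xi\le\Xi(t'\Ob-x'+\eps)+D_-(t',x').
\]
By \eqref{eq:transfer} and the equality of the signatures,
\[
Z(t,x+\eps)-0.2\le Z_0(t,x)+\hat\Xi\le Z(t,x-\eps)+0.2.
\]
So the integer $\hat\nu(t,x)$ nearest to $Z_0(t,x)+\hat\Xi$ satisfies
\[
\#\{i:\lambda_i(\rho+t\Ob)\ge x+2\eps\}\le\hat\nu(t,x)
\le\#\{i:\lambda_i(\rho+t\Ob)>x-2\eps\}.
\]
Therefore $\sup\{x:\hat\nu(t,x)\ge i\}$ is within $2\eps$ of $\lambda_i(\rho+t\Ob)$,
for all $i$ and $t$. The success probability is at least $0.89$.
\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

\subsection{A single target}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $\ket1$ and $\ket2$ be orthonormal eigenvectors of $t\Ob$, with $\ket1$ belonging to
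its largest eigenvalue. For $\rho=p\proj1+(1-p)\proj2$ with $p\ge1/2$, we have
$\lambda_1(\rho+t\Ob)=\lambda_1(t\Ob)+p$. An estimator thus distinguishes coins of bias
$3/4+2\eps$ and $3/4-2\eps$, which takes $\Omega(1/\eps^2)$ samples.
\end{proof}

\subsection{Many targets}

We use the following perturbation bound \cite{LL05}. Suppose a Hermitian $2\times2$
block matrix has off-diagonal block $E$, and the spectra of its diagonal blocks are at
distance $\gamma>0$. Then deleting the off-diagonal blocks changes each ordered
eigenvalue by at most $\|E\|^2/\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $M=\min\{m,\lfloor\eps^{-1/4}\rfloor\}$ and $q=9\eps^2$. On the space with basis
$\ket0,\dots,\ket M$, put
\[
\Ob=\sum_{j=1}^Mo_j\proj j,\qquad o_j=1-\frac{j-1}{2M},\qquad t_j=1/o_j.
\]
Let $T\subseteq[1,2]$ be any set of size $m$ containing $t_1,\dots,t_M$. Let
$p^{(0)}=(1-Mq,q,\dots,q)$, and for $1\le j\le M$ let $p^{(j)}$ be $p^{(0)}$ conditioned
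on avoiding $j$. For each of these distributions $p$, let $\rho_p$ be the pure state
with amplitudes $\sqrt{p_i}$.

\emph{The spectra are separated.}
The matrix $\proj0+t_j\Ob$ has eigenvalue $1$ on the span of $\ket0$ and $\ket j$. Its
other eigenvalues are at distance at least $1/(2M)$ from $1$, and exactly $j-1$ of them
exceed $1$. The perturbation $V=\rho_p-\proj0$ has norm
$\sqrt{1-p_0}\le\sqrt{Mq}=o(1/M)$. Its block on that span is
\[
\begin{pmatrix}p_0-1&\sqrt{p_0p_j}\\ \sqrt{p_0p_j}&p_j\end{pmatrix}.
\]
The perturbation bound gives
\[
\lambda_j(\rho_p+t_j\Ob)=1+\sqrt{p_j}+O(M^2q)=1+\sqrt{p_j}+O(\eps^{3/2}).
\]
The values for $p^{(0)}$ and $p^{(j)}$ therefore differ by more than $2\eps$. Accept if
all the estimates are within $\eps$ of the values for $p^{(0)}$. This test accepts
$\rho_{p^{(0)}}$ with probability at least $2/3$, and each $\rho_{p^{(j)}}$ with
probability at most $1/3$.

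\emph{The test is classical.}
Conjugating $\rho_p$ by a diagonal unitary does not change any of the spectra, so the
guarantee survives averaging over such unitaries. The average of $n$ copies is a mixture
of the normalized symmetric vectors with fixed occupation numbers. These vectors do not
depend on $p$, and their weights are multinomial with parameters $n$ and $p$. Hence the
averaged state can be prepared from $n$ classical samples of $p$. It follows that
$(p^{(0)})^{\otimes n}$ and $\frac1M\sum_{j\ge1}(p^{(j)})^{\otimes n}$ have total
variation distance at least $1/3$.

The likelihood ratio of $(p^{(j)})^{\otimes n}$ is $L_j=(1-q)^{-n}$ if $j$ is not seen,
and $L_j=0$ otherwise. Under $p^{(0)}$,
\[
\E[L_j]=1,\qquad\E[L_j^2]=(1-q)^{-n},\qquad
\E[L_iL_j]=\frac{(1-2q)^n}{(1-q)^{2n}}\le1\quad(i\ne j).
\]
By the Cauchy--Schwarz inequality,
\[
\frac49\le\E\Bigl(\frac1M\sum_jL_j-1\Bigr)^2\le\frac{(1-q)^{-n}-1}{M}.
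\]
Thus $n\ge\log(1+4M/9)/(2q)$, as required.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Operator norm distance}

The distance $\|\rho-\sigma\|$ is the largest difference between the probabilities with
which the two states pass a rank-one test.

\begin{corollary}
In every dimension $d\ge2$, estimating $\|\rho-\sigma\|$ to within a sufficiently small
$\eps$ has sample complexity $\Theta(1/\eps^2)$. The same holds for the ordered spectrum
of $\rho-\sigma$.
\end{corollary}

\begin{proof}
For the upper bound, take $T=\{(1,-1)\}$ in Theorem~\ref{thm:two}. For the lower bound,
take $\sigma=\proj2$ and $\rho=p\proj1+(1-p)\proj2$. Then $\|\rho-\sigma\|=p$ is the bias
of a coin.
\end{proof}

\subsection{Overlap under an energy constraint}

Let $\Ob$ be a Hamiltonian. For $E\ge\lambda_d(\Ob)$, the largest overlap of $\rho$ with
a pure state of mean energy at most $E$ is
\[
\Phi(E)=\max\bigl\{\langle v|\rho|v\rangle:\ \langle v|v\rangle=1,\
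\langle v|\Ob|v\rangle\le E\bigr\}.
\]

\begin{corollary}
The function $\Phi$ can be estimated to within $\eps$, uniformly in $E$, using
$O(\log(1/\eps)/\eps^2)$ samples of $\rho$, regardless of the dimension and the energy
scales of $\Ob$.
\end{corollary}

\begin{proof}
The joint numerical range of $\rho$ and $\Ob$ is convex by the Toeplitz--Hausdorff
theorem, so allowing mixed states does not change the maximum. The minimax theorem then
gives $\Phi(E)=\inf_{t\ge0}\bigl(\lambda_1(\rho-t\Ob)+tE\bigr)$. Substitute the estimates
from Theorem~\ref{thm:main} with $T=\R$.
\end{proof}

\section{Discussion}\label{sec:discus}

The commuting estimators of $\tr(\Ob\rho^k)$ extend to a measurement that learns the
spectra of all the matrices $\rho+t\Ob$ with an optimal number of samples. We leave three
questions open.

\begin{enumerate}
\item Efficient implementation. We diagonalize a Gaudin family and then search for a
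fitting state. For a local Hamiltonian $\Ob$, can the same sample complexity be reached
in time polynomial in $\log d$ and $1/\eps$, say for the extreme eigenvalues?
\item Two unknown states. The observable in Theorem~\ref{thm:lower}(2) has large trace
norm, so that proof does not apply to Theorem~\ref{thm:two}. Is the logarithm necessary
there?
\item Several observables. For $\rho+t\Ob+t'\Ob'$, the estimators need not commute. What
is the cost of estimating the spectra for all $(t,t')$?
\end{enumerate}

\end{document}
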